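# Redundancy in finite identification of functions by teams with success ratio $\frac13$ and below

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose each of $n$ machines reads the graph of a computable function and may make one guess at a program for it. The team *finitely identifies* a class with $m$ successes if, on every function in the class, at least $m$ guesses are right. Multiplying $m$ and $n$ by the same factor $s$, the *redundancy*, does not change the success ratio $m/n$. Jain, Sharma, and Velauthapillai proved that at ratio $\frac12$ only the parity of the redundancy matters. This paper determines which patterns of redundancy occur at small ratios.

- Let $p/q\le\frac13$, and let $S$ be any nonempty set of positive integers closed under addition. Some class is finitely identified by $qs$ machines with $ps$ successes exactly when $s\in S$. Closure under addition is necessary, so it is the only law of redundancy at these ratios.
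- Let $T(m)$ be the least size of a team that has $m$ successes on a given class. Up to the addition of a linear term, the finite-valued functions $T$ that occur are exactly the subadditive functions at bounded distance from a linear function. More precisely, if $B\ge2$ is an integer and $x\ge B^2+B+3$, then every integer-valued subadditive $g$ with $xm\le g(m)\le xm+B$ occurs exactly.

The proofs use a diagonalization that subjects the opposing team to a linearity test.

## 1 Introduction

A learner is shown the values of an unknown computable function, one after another. It *finitely identifies* the function if at some point it commits to a program, and that program is correct [Gol67]. A team of learners succeeds if a prescribed number of its members do [Smi82, PS88]. We write $\mathbf{Team}^m_n\mathbf{Fin}$ for the collection of classes on which some team of $n$ machines always has at least $m$ successes.

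For identification in the limit, the power of a team depends only on its success ratio [Pit89, PS88]. The same holds for finite identification at ratios above $\frac12$ [Fre79, DPVW91]. At ratio $\frac12$, Jain, Sharma, and Velauthapillai [JSV95] found a different law:

$$\mathbf{Team}^{s}_{2s}\mathbf{Fin}=\begin{cases}\mathbf{Team}^1_2\mathbf{Fin}&s\text{ odd},\\ \mathbf{Team}^2_4\mathbf{Fin}&s\text{ even},\end{cases}\qquad \mathbf{Team}^1_2\mathbf{Fin}\subset\mathbf{Team}^2_4\mathbf{Fin}.$$

Thus the set of redundancies that suffice for a given class at ratio $\frac12$ is empty, or consists of the even numbers, or contains every positive integer. What replaces this law at other ratios?

One law holds everywhere. Two teams can be placed side by side, so the set of sufficient redundancies is closed under addition. Our first main result is that nothing else holds at any rational ratio $p/q\le\frac13$. In particular,

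$$\mathbf{Team}^{ps_1}_{qs_1}\mathbf{Fin}\cap\dots\cap\mathbf{Team}^{ps_t}_{qs_t}\mathbf{Fin}\subseteq\mathbf{Team}^{ps}_{qs}\mathbf{Fin}$$

if and only if $s$ is a nonnegative integer combination of $s_1,\dots,s_t$. For example, at ratio $\frac13$ there is a class for which redundancies $6$, $9$, and $20$ suffice, as does every redundancy above $43$, but $43$ does not.

The second main result lets the ratio vary. All that can be said about the team sizes for a class $\mathcal C$ is recorded by one function, the least size $T_{\mathcal C}(m)$ of a team with $m$ successes on $\mathcal C$. When finite, this function is subadditive and stays within a bounded distance of a linear function. We prove that every integer-valued function with these two properties is some $T_{\mathcal C}$, once a large enough linear term is added. The function need not be computable. For instance, *every* set of positive integers has the form $\{m\mid\mathcal C\in\mathbf{Team}^m_{9m+1}\mathbf{Fin}\}$.

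We next describe earlier work. Explicit results on probabilistic finite identification reach down to success probability $\frac{12}{25}$ [DKV95, DK97]. Redundancy always helps at ratio $\frac13$, by a result of Daley, Pitt, Velauthapillai, and Will [DPVW91] reported in [JSV95]. For Popperian learners, whose conjectures must be total, Daley and Kalyanasundaram [DK93] determined the redundancy types along a sequence of ratios. Ambainis [Amb08] showed that a Popperian team of suitable size matches the probabilistic learner.

Ambainis, Apsītis, Freivalds, and Smith [AAFS01] used a game to decide individual inclusions between teams, and their framework covers intersections. It does not describe which patterns occur. Their abstract also states that the probabilistic cut-points are well ordered. The survey [Amb01] reports an error in the argument first announced for this, and we do not use that statement.

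The idea of separating teams by a game is due to [AAFS01]. Our game is an on-line form of the tree labelings of Kummer [Kum94], as presented in [Amb08]. The new ingredient is a way to make one team reveal a function on a box of integer vectors, and to punish the team unless this function passes certain additivity tests. A function that passes them exhibits the number of successes required of the team as a sum of the numbers required of the other teams.

Section 2 fixes notation and definitions. Section 3 contains the results and their proofs.

## 2 Preliminaries

### 2.1 Notations

For recursion theory we follow [Rog67]. $N$ is the set of natural numbers and $N^+=N-\{0\}$. Programs belong to a fixed acceptable programming system. SEQ is the set of finite strings over $N$. We write $\sigma\subseteq\tau$ if $\sigma$ is a prefix of $\tau$, and $f[i]$ for the string $f(0)\cdots f(i-1)$. A program *extends* $\sigma$ if it returns $\sigma(y)$ on every input $y$ less than the length of $\sigma$.

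Vectors are printed in bold lower case, apart from $\lambda$ and $\mu$ and the demand vector $\mathbf D$ defined later. Inequalities, maxima, rounding, and $u^+=\max(u,0)$ apply coordinatewise. The box $[\mathbf u,\mathbf v]$ is the set of integer vectors between $\mathbf u$ and $\mathbf v$. For $\mathbf m\in(N^+)^t$, let $\langle\mathbf m\rangle=\{\lambda\cdot\mathbf m\mid\lambda\in N^t\}$.

A function $g$ on $N^+$ is *subadditive* if $g(m+m')\le g(m)+g(m')$. A *semigroup* is a nonempty subset of $N^+$ closed under addition. Every semigroup is generated by its least members in the residue classes modulo its minimum, so it is finitely generated.

### 2.2 Finite Function Identification by Teams

**Definition 1** A *machine* is a total computable map $\mathbf M:\mathrm{SEQ}\to N\cup\{\perp\}$ such that $\mathbf M(\sigma)\ne\perp$ and $\sigma\subseteq\tau$ imply $\mathbf M(\tau)=\mathbf M(\sigma)$. It is *silent* on $\sigma$ if $\mathbf M(\sigma)=\perp$, and otherwise it has *spoken*, with conjecture $\mathbf M(\sigma)$. It *identifies* $f$ if some $\mathbf M(f[i])$ is a program for $f$.

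Forbidding mind changes in the definition loses nothing, since a machine can repeat its first conjecture.

**Definition 2** Let $1\le m\le n$. A class $\mathcal C$ of recursive functions is in $\mathbf{Team}^m_n\mathbf{Fin}$ if there are $n$ machines such that each $f\in\mathcal C$ is identified by at least $m$ of them. Let $T_{\mathcal C}(m)$ be the least such $n$, or $\infty$ if there is none. A *size function* is a finite-valued function of the form $T_{\mathcal C}$.

Silent machines can always be added to a team. Hence $\mathcal C\in\mathbf{Team}^m_n\mathbf{Fin}$ if and only if $n\ge T_{\mathcal C}(m)$. Placing teams side by side shows that $T_{\mathcal C}$ is subadditive.

## 3 Results

We first prove a simulation, which restricts the functions $T_{\mathcal C}$. We then prove the two realization theorems, which are the main work. All the teams that we build rely on one device.

Imagine that finitely many *tokens* are born at each string. A token starts at its birthplace and may later be moved to extensions of its position. A finite or infinite sequence of strings $\sigma_1,\sigma_2,\dots$ is given, called *requests*. Fix $k\ge1$. To *serve* a request $\sigma$ is to move to $\sigma$ the $k$ tokens that lie on the longest prefixes of $\sigma$, with ties broken effectively. A set $I$ of requests is *independent* if it contains no $\sigma_i,\sigma_j$ with $i<j$ and $\sigma_i\subseteq\sigma_j$. Requests with different indices count as different.

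**Lemma 1** *Suppose that, for every finite independent set $I$, at least $k|I|$ tokens are born at prefixes of members of $I$.*

*(a) All requests can be served in order.*

*(b) Suppose also that the number of births at a string is computable, that at most $n$ tokens are born on the prefixes of any one function, and that an algorithm generates the requests. Then one can effectively find $n$ machines such that every function with infinitely many requested prefixes is identified by at least $k$ of them.*

**Proof.** (a) For a string $\nu$, let $\mathrm{in}(\nu)$ count the tokens born at proper prefixes of $\nu$ that now lie on extensions of $\nu$, including $\nu$ itself. For a set $I$ of requests, let $b_\nu(I)$ count the births at strings $\tau$ with $\nu\subseteq\tau\subseteq\sigma$ for some $\sigma\in I$. We maintain independent sets $I_\nu$ of served requests extending $\nu$, such that
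$$\mathrm{in}(\nu)\le k|I_\nu|-b_\nu(I_\nu).$$
Initially these sets are empty.

Let $\sigma$ be the next request and let $\nu\subseteq\sigma$. An *exit* is a one-symbol extension of a string between $\nu$ and $\sigma$ that is not itself a prefix of $\sigma$. Let $J_\nu$ consist of the new request and the members of $I_{\nu'}$ for all exits $\nu'$. This set is independent. The number of tokens lying between $\nu$ and $\sigma$, endpoints included, equals $\mathrm{in}(\nu)$, plus the births there, minus the sum of $\mathrm{in}(\nu')$ over the exits. It is therefore at least
$$\mathrm{in}(\nu)+b_\nu(J_\nu)-k(|J_\nu|-1).\tag{1}$$
For the empty string $\nu$ this is at least $k$, so $\sigma$ can be served.

Serving $\sigma$ changes $\mathrm{in}(\nu)$ only for prefixes $\nu$ of $\sigma$, so the bound (1) remains valid afterwards. If $\mathrm{in}(\nu)$ has increased, then every token between $\nu$ and $\sigma$ was chosen, and exactly $k$ tokens now lie there. By (1) we may take $J_\nu$ as the new $I_\nu$.

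(b) Machine $i$ speaks when it reaches the birthplace of the $i$th token along its input. To compute a value at $y$, its conjecture simulates the service until that token lies on a string of length greater than $y$, and reads the value from that string.

Suppose infinitely many prefixes of $f$ are requested. They are served by tokens born along $f$, and there are at most $n$ of these. Some $k$ tokens therefore serve infinitely many of them, and the programs of these tokens compute $f$. ∎

The following simulation generalizes Theorem 4 of [JSV95], which is the case $k=1$, $n=2M$. As in that theorem and in [Fre79, DPVW91], the simulating machines speak when the number of conjectures reaches fixed thresholds.

**Theorem 1** *Let $k,\ell\in N^+$ and $M=\ell(k+1)-1\le n$. Then*
$$\mathbf{Team}^{M}_{n}\mathbf{Fin}\subseteq\mathbf{Team}^{k}_{\lfloor (n+1)/\ell\rfloor-1}\mathbf{Fin}.$$

**Proof.** Given a team of $n$ machines, let $h(\sigma)$ count those that have spoken on $\sigma$. Put $c(\sigma)=0$ if $h(\sigma)<M$, and $c(\sigma)=\lfloor(h(\sigma)+1)/\ell\rfloor-1$ otherwise. Arrange the births so that exactly $c(\sigma)$ tokens are born on the prefixes of $\sigma$.

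Wherever a machine of the given team first speaks, create a *marker* carrying its conjecture. Enumerate all pairs $(\sigma,Q)$, where $Q$ is a set of $M$ markers created at prefixes of $\sigma$ whose programs extend $\sigma$. If all members of $Q$ currently lie on prefixes of $\sigma$, move them to $\sigma$ and request $\sigma$. Otherwise discard the pair. Markers move only to extensions, so independent requests use disjoint sets $Q$.

We check the hypothesis of Lemma 1. Group the members of an independent set by their shortest prefix with $h\ge M$. No token is born on prefixes of two different groups, so it suffices to treat one group $\sigma_1,\dots,\sigma_s$. For $i\ge2$, let $\tau_i$ be the longest prefix of $\sigma_i$ that is a prefix of an earlier member. Then $h(\tau_i)\ge M$, and counting markers gives
$$\sum_i h(\sigma_i)-\sum_{i\ge2}h(\tau_i)\ge sM.$$
The number of tokens born on prefixes of the group is $U=\sum_i c(\sigma_i)-\sum_{i\ge2}c(\tau_i)$. Since $\ell c(\sigma_i)\ge h(\sigma_i)+2-2\ell$ and $\ell c(\tau_i)\le h(\tau_i)+1-\ell$,
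$$\ell U\ge sM+s(2-2\ell)-(s-1)(1-\ell)=\ell sk-(\ell-1).$$
Thus $U\ge sk$.

Now let $M$ of the given machines identify $f$, and let $Q$ be their markers along $f$. These markers never leave $f$. For every large $i$ the pair $(f[i],Q)$ is enumerated. Either $f[i]$ is then requested, or a longer prefix of $f$ has been requested already. Lemma 1(b) completes the proof. ∎

**Corollary 1** *If $T$ is a size function, then $x=\lim_m T(m)/m$ exists, and $xm\le T(m)\le xm+x-1$ for all $m$.*

**Proof.** By subadditivity the limit exists and equals $\inf_m T(m)/m$. Theorem 1 gives $T(k)+1\le (T(\ell(k+1)-1)+1)/\ell$. Let $\ell\to\infty$. ∎

We now turn to the first main result.

**Theorem 2** *Let $p,q\in N^+$ with $x=q/p\ge3$, and let $S$ be a semigroup. There is a class $\mathcal C$ such that*
$$T_{\mathcal C}(ps)\le qs\quad(s\in S),\qquad T_{\mathcal C}(ps)\ge qs+\Big\lfloor\frac{x-1}2\Big\rfloor\quad(s\in N^+-S).$$
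*In particular, $\mathcal C\in\mathbf{Team}^{ps}_{qs}\mathbf{Fin}$ if and only if $s\in S$.*

An informal account may help before the proof. We control $t$ friendly teams, of which the $j$th must have $m_j$ successes. We wish to defeat an opposing team that must have $k$ successes. We grow a tree of initial segments, and at each node we wait until $k$ opposing machines have committed to it. A silent machine can later be used on every branch above the node. A machine that has spoken can be used on only one.

For every vector $\mathbf z\in[\mathbf 0,\mathbf m]$ we prepare a branch that would use up $z_j$ existing conjectures of the $j$th friendly team. The opposing team must decide how many of its own conjectures, say $F(\mathbf z)$, that branch would use up. These branches are arranged to cost nothing until we activate them. A branch can be activated so that the opponent pays more when $F(\mathbf z)$ is large, or so that it pays more when $F(\mathbf z)$ is small. By combining activations we punish failures of additivity. An additive $F$ with $F(\mathbf m)=k$ would express $k$ as a combination of the $m_j$.

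The following game does the counting. Fix $\mathbf m\in(N^+)^t$ and $k\in N^+$.

**Definition 3** In each round, *Builder* adds a node $v$ to a rooted tree, beginning with the root, and gives it a label $\mathbf r(v)\in N^t$. Then *Opponent* gives it a label $r'(v)\in N$. Neither label may exceed the corresponding label of the parent. The *demands* of a node are
$$\mathbf D(v)=\mathbf r(v)+\max\Big(\mathbf m,\sum_w(\mathbf D(w)-\mathbf r(v))^+\Big),$$
$$D'(v)=r'(v)+\max\Big(k,\sum_w(D'(w)-r'(v))^+\Big),$$
where $w$ ranges over the children of $v$. A vector $\mathbf a$ *forces* an integer $b$ if Builder has a strategy that, against all replies, reaches after finitely many rounds a nonempty tree with $\mathbf D(\mathrm{root})\le\mathbf a$ and $D'(\mathrm{root})\ge b$.

The labels count silent machines. The demand of a node is the number of usable machines that a team must bring to it.

Demands never decrease during play, and the demand of a node is at least that of any child. For any $d\ge1$ children $w_1,\dots,w_d$ of $v$,
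$$D'(v)\ge D'(w_1)+\dots+D'(w_d)-(d-1)\,r'(v).\tag{2}$$

Builder may stop once a reply is at least $b$, so only finitely many replies matter in each round. By König's lemma, a forcing strategy can be written as a finite table.

**Lemma 2** *Let $\mathcal P$ and $\mathcal Q$ be sets of pairs of positive integers. Suppose that for each $(k,b)\in\mathcal Q$ there are $t$ and $\mathbf m,\mathbf n\in(N^+)^t$ such that*

*(i) $\mathbf n$ forces $b$ in the game for $\mathbf m$ and $k$;*

*(ii) for each $(m,n)\in\mathcal P$, some $\lambda\in N^t$ satisfies $\lambda\cdot\mathbf m=m$ and $\lambda\cdot\mathbf n\le n$.*

*Then some class $\mathcal C$ satisfies $T_{\mathcal C}(m)\le n$ for all $(m,n)\in\mathcal P$, and $T_{\mathcal C}(k)\ge b$ for all $(k,b)\in\mathcal Q$.*

**Proof.** For each $(k,b)\in\mathcal Q$, choose $\mathbf m$, $\mathbf n$, and a strategy table. A *code* $e$ is a number encoding these data together with indices of $b-1$ machines. We define a function $f_e$ for every code and let $\mathcal C$ consist of these functions. The set of codes need not be recursively enumerable.

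The following process plays the strategy and assigns a string $\tau_v$ to each node. The root receives the one-symbol string $e$. When a node $v$ has been created, proceed as follows.

1. For $i=0,1,2,\dots$, request $\tau_v0^i$. Check whether at least $k$ of the $b-1$ machines have spoken on $\tau_v0^i$ with conjectures that are seen within $i$ steps to extend $\tau_v$. If so, put $\sigma_v=\tau_v0^i$ and go to step 2.
2. Let $r'(v)$ be the number of machines silent on $\sigma_v$.
3. Look up Builder's next node $w$, with parent $u$. Let $\tau_w$ be $\sigma_u$ followed by the number of computation steps performed so far.

The strings of siblings are incomparable. Also, the last symbol of $\tau_w$ tells us how long to run the process in order to recognize it.

*The opposing team fails.* Let $A(v)$ be the set of machines that, on $\sigma_v$, are either silent or have a conjecture extending $\tau_v$. Let $U(v)\subseteq A(v)$ be the silent ones. The set $A(v)-U(v)$ has at least $k$ members. It contains the sets $A(w)-U(v)$ for the children $w$ of $v$, and these sets are pairwise disjoint. Induction from the leaves gives $D'(v)\le|A(v)|\le b-1$.

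The strategy therefore cannot finish, and step 1 runs forever at some node $v$. Put $f_e=\tau_v0^\infty$. Fewer than $k$ of the machines identify $f_e$, since otherwise step 1 would stop. Hence $T_{\mathcal C}(k)\ge b$.

*The friendly teams succeed.* Fix a coordinate $j$. Let $n_j-r_j(\mathrm{root})$ tokens be born at $\tau_{\mathrm{root}}$. Let $r_j(u)-r_j(w)$ tokens be born at $\tau_w$ when $w$ has parent $u$. The births are computable, and at most $n_j$ occur along any function.

The members of an independent set of requests belong to distinct, pairwise incomparable nodes. Let $A$ be this set of nodes. For a node $v$, let $A_v$ be the part of $A$ in the subtree of $v$. Let $\beta_v$ count the births on the paths from $v$ to $A_v$, excluding those at $v$. Whenever $A_v\neq\emptyset$,
$$D_j(v)\ge r_j(v)+m_j|A_v|-\beta_v .$$
This is clear if $v\in A$. Otherwise it follows by induction, on summing $D_j(w)-r_j(v)$ over the children $w$ with $A_w\ne\emptyset$. Since $D_j(\mathrm{root})\le n_j$, at least $m_j|A|$ tokens are born on prefixes of the requests. Lemma 1 now gives, uniformly in $e$ and $j$, a team of $n_j$ machines with $m_j$ successes on $f_e$.

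Finally, let $(m,n)\in\mathcal P$. A team of $n$ machines reads $e=f(0)$, finds $\lambda$ as in (ii) by a finite search, and runs $\lambda_j$ copies of the $j$th team for each $j$. It stays silent if decoding or the search fails. This team has $m$ successes on every member of $\mathcal C$. ∎

It remains to find strategies. We use two operations repeatedly.

*Attaching a copy.* Suppose $\mathbf a$ forces $b$ by a strategy whose labels are at most $\mathbf r(v)$. Builder can play that strategy in a new subtree under $v$. This produces a child $w$ with $\mathbf D(w)\le\mathbf a$ and $D'(w)\ge b$. Note that a strategy for $\mathbf a$ never uses labels above $\mathbf a-\mathbf m$.

*Taking free children.* Suppose Opponent keeps $D'(\mathrm{root})$ below a fixed bound, and $\mathbf r(v)\ge\mathbf m$. A new leaf under $v$ with label $\mathbf r(v)-\mathbf m$ adds nothing to $\mathbf D(v)$. If Opponent labels it above $r'(v)-k$, it adds at least $1$ to the sum defining $D'(v)$. This can happen only boundedly often. So Builder can obtain as many children as it wishes with labels $\mathbf r(v)-\mathbf m$ and $r'\le r'(v)-k$. We call these *free children* and ignore the other leaves.

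The next lemma is a form of the familiar argument that waits for a commitment and then branches.

**Lemma 3** *If $\mathbf a$ forces $b$ and $j\in N$, then $\mathbf a+j\mathbf m$ forces $b+jk$ with labels at most $\mathbf a-\mathbf m$. In particular, for $j\ge1$, $j\mathbf m$ forces $jk$ with all labels $\mathbf 0$.*

**Proof.** Use induction on $j$, the case $j=0$ being clear. Builder grows a path with all labels $\mathbf a-\mathbf m$, until Opponent gives the same label to a node $v$ and its child $w$. This must happen, because Opponent's labels are nonincreasing natural numbers.

Builder then attaches a copy of $\mathbf a+(j-1)\mathbf m$ under $v$. The leaf $w$ contributes $\mathbf m$ to Builder's sum at $v$ and $k$ to Opponent's. Hence $\mathbf D(\mathrm{root})\le\mathbf a+j\mathbf m$ and $D'(\mathrm{root})\ge b+jk$.

For the last assertion, a single node labeled $\mathbf 0$ shows that $\mathbf m$ forces $k$. ∎

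We come to the linearity test. Part (a) serves Theorem 2, and part (b) serves Theorem 3 below.

**Lemma 4** *Suppose $\mathbf a$ forces $b$.*

*(a) If $k\notin\langle\mathbf m\rangle$, then $\mathbf a+2\mathbf m$ forces $b+2k+1$.*

*(b) Let $L\ge2$ and $X\ge1$ be integers, and suppose $\mathbf n=\mathbf a+(L+1)\mathbf m$ satisfies $X\mathbf m\le\mathbf n\le(X+L)\mathbf m$. Let $K$ be an integer such that $K\le\lambda\cdot\mathbf n$ for every $\lambda\in N^t$ with $\lambda\cdot\mathbf m=k$. Then $\mathbf n$ forces $\min(b+(L+1)k+1,\,K)$.*

**Proof.** In part (a), put $L=1$ and $\mathbf n=\mathbf a+2\mathbf m$. In both parts we may assume that Opponent keeps $D'(\mathrm{root})\le b+(L+1)k$, since otherwise Builder is done.

*Preparing the probes.* Builder labels the root $\mathbf n-\mathbf m$. Opponent's reply is at most $b+Lk$. Passing to a free child $L-1$ times, Builder reaches a node $\rho$ with
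$$\mathbf r(\rho)=\mathbf a+\mathbf m,\qquad r'(\rho)\le b+k.$$
All further play is under $\rho$. To keep $\mathbf D(\mathrm{root})\le\mathbf n$, it suffices to keep $\mathbf D(\rho)\le\mathbf n$.

A *probe* for $\mathbf z\in[\mathbf 0,\mathbf m]$ is a free child $c$ of $\rho$, together with one child $w$ of $c$ labeled $\mathbf a-\mathbf m+\mathbf z$. Here $\mathbf r(c)=\mathbf a$ and $r'(c)\le b$. We have $\mathbf D(w)=\mathbf a+\mathbf z$ and $\mathbf D(c)=\mathbf a+\mathbf m$, so a probe adds nothing to $\mathbf D(\rho)$.

Since $0\le r'(w)\le b$, Builder can obtain, for each $\mathbf z$, $L+3$ probes with the same value of $r'(w)$. Write this value as $b-k+F(\mathbf z)$. This defines $F:[\mathbf 0,\mathbf m]\to\mathbb Z$.

*Activating a probe.* Say that a child $c$ of $\rho$ has *cost* $(\mathbf u,u')$, where $\mathbf u\ge\mathbf 0$, if
$$\mathbf D(c)\le\mathbf a+\mathbf m+\mathbf u\qquad\text{and}\qquad D'(c)\ge b+k+u'.$$
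A probe for $\mathbf z$ can be activated in three ways. Lemma 3 supplies the copies, with labels at most $\mathbf a-\mathbf m$.

| Type | Copies attached | $\mathbf u$ | $u'$ |
|---|---|---|---|
| $P$ | $\mathbf a+\mathbf m$ under $c$ | $\mathbf z$ | $F(\mathbf z)$ |
| $Q$ | $\mathbf a$ and $\mathbf a+\mathbf m$ under $w$ | $\mathbf m-\mathbf z$ | $k-F(\mathbf z)$ |
| $R$ | three copies of $\mathbf a$ under $w$ | $(\mathbf m-2\mathbf z)^+$ | $k-2F(\mathbf z)$ |

For type $P$, we have $\mathbf D(c)\le\mathbf a+\mathbf z+\mathbf m$, and (2) gives $D'(c)\ge(b+F(\mathbf z))+(b+k)-b$.

For type $Q$, we have $\mathbf D(w)\le\mathbf r(w)+(\mathbf m-\mathbf z)+(2\mathbf m-\mathbf z)=\mathbf a+2\mathbf m-\mathbf z$, and $D'(w)\ge 2b+k-r'(w)$.

For type $R$, we have $\mathbf D(w)\le\max(\mathbf a+\mathbf z,\,\mathbf a+2\mathbf m-2\mathbf z)$, and $D'(w)\ge3b-2r'(w)$.

In the last two types, $\mathbf D(c)=\max(\mathbf a+\mathbf m,\mathbf D(w))$ and $D'(c)\ge D'(w)$. This verifies the table. In addition, a copy of $\mathbf a+(i+1)\mathbf m$ attached directly under $\rho$ has cost $(i\mathbf m,ik)$.

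*The tests.* Suppose that at most three activations have $\sum\mathbf u\le j\mathbf m$ but $\sum u'>jk$, for some integer $j$ with $0\le j\le L$. Builder performs them and adds a child of cost $((L-j)\mathbf m,(L-j)k)$. Then $\mathbf D(\rho)\le\mathbf n$, whereas (2) gives $D'(\rho)>b+(L+1)k$, and Builder is done.

We may therefore assume that no such activations exist. Taking $j=1$ gives the following, for all arguments in $[\mathbf 0,\mathbf m]$.

1. If $\mathbf y\le\mathbf z$, then $F(\mathbf y)\le F(\mathbf z)$. Use $P(\mathbf y)$ and $Q(\mathbf z)$.
2. $F(\mathbf y)+F(\mathbf z)\le F(\mathbf y+\mathbf z)$. Use $P(\mathbf y)$, $P(\mathbf z)$, and $Q(\mathbf y+\mathbf z)$.
3. If $\mathbf y\le2\mathbf z\le\mathbf m$, then $F(\mathbf y)\le2F(\mathbf z)$. Use $P(\mathbf y)$ and $R(\mathbf z)$.
4. If $\mathbf z_1+\mathbf z_2+\mathbf z_3=\mathbf m$ and each $2\mathbf z_i\le\mathbf m$, then $\sum_iF(\mathbf z_i)=k$. Use three activations of type $P$ for one inequality, and three of type $R$ for the other.

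*Part (a).* We show that properties 1–4 imply $k\in\langle\mathbf m\rangle$. This is trivial if some $m_j=1$, so assume every $m_j\ge2$. Put
$$\mathbf h=\lfloor\mathbf m/2\rfloor,\qquad\mathbf d=\mathbf m-2\mathbf h,\qquad\mathbf s=\mathbf h-\mathbf d.$$
Then $\mathbf s\ge\mathbf 0$, and $s_j=0$ exactly when $m_j=3$.

For $\mathbf y\in[\mathbf 0,\mathbf s]$, let $G(\mathbf y)=F(\mathbf h)-F(\mathbf h-\mathbf y)$. By property 4, $G(\mathbf y_1)+G(\mathbf y_2)+G(\mathbf y_3)$ has the same value for all triples with sum $\mathbf s$. Comparing $(\mathbf y_1,\mathbf y_2,\mathbf y_3)$ with $(\mathbf y_1+\mathbf y_2,\mathbf 0,\mathbf y_3)$ shows that $G$ is additive. By property 1, $G\ge0$. Hence there are $\alpha\in\mathbb Z$ and $\mu\in N^t$, with $\mu_j=0$ whenever $m_j=3$, such that
$$F(\mathbf z)=\alpha+\mu\cdot\mathbf z\qquad(\mathbf z\in[\mathbf d,\mathbf h]).$$
Property 4, applied to $(\mathbf h,\mathbf h,\mathbf d)$, gives $k=3\alpha+\mu\cdot\mathbf m$.

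Let $\mathbf y=\min(2\mathbf d,\mathbf h)$. This vector lies in $[\mathbf d,\mathbf h]$ and differs from $2\mathbf d$ only where $m_j=3$. Thus $F(\mathbf y)=\alpha+2\mu\cdot\mathbf d$. Since $\mathbf y\le 2\mathbf d\le\mathbf m$, property 3 gives $F(\mathbf y)\le2F(\mathbf d)$, that is, $\alpha\ge0$.

*Case 1:* Some $m_j=3$. Then $k=3\alpha+\mu\cdot\mathbf m\in\langle\mathbf m\rangle$.

*Case 2:* No $m_j$ equals $3$. Then $\mathbf y=2\mathbf d$, and property 2 gives $\alpha\le0$. So $k=\mu\cdot\mathbf m\in\langle\mathbf m\rangle$.

Both cases contradict the hypothesis, so some test is violated and Builder wins.

*Part (b).* Now $j=2$ is allowed. The activations $Q(\mathbf y)$, $Q(\mathbf z)$, $P(\mathbf y+\mathbf z)$ give the reverse of property 2, so $F$ is additive. Also, $P(\mathbf m)$ with $j=1$ and $Q(\mathbf m)$ with $j=0$ give $F(\mathbf m)=k$. By property 1, it follows that $F(\mathbf z)=\lambda\cdot\mathbf z$ for some $\lambda\in N^t$ with $\lambda\cdot\mathbf m=k$.

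Write $\mathbf n-X\mathbf m=\mathbf z_1+\dots+\mathbf z_L$ with each $\mathbf z_i\in[\mathbf 0,\mathbf m]$. Builder performs $P(\mathbf z_1),\dots,P(\mathbf z_L)$ and attaches a copy of $X\mathbf m$ under $\rho$. Since $\mathbf r(\rho)=\mathbf n-L\mathbf m\le X\mathbf m$,
$$\mathbf D(\rho)\le\max\Big(\mathbf r(\rho)+\mathbf m,\ X\mathbf m+\sum_i\mathbf z_i\Big)=\mathbf n.$$
By (2), $D'(\rho)\ge Xk+\sum_iF(\mathbf z_i)=\lambda\cdot\mathbf n\ge K$. ∎

One more lemma is needed, for ratios that are not reciprocals of integers.

**Lemma 5** *Let $x\ge3$ be rational, and let $\mathbf a\ge x\mathbf m$ be an integer vector. Then $\mathbf a$ forces $\lceil xk\rceil$. If $3\mathbf m$ forces $3k+1$, then $\mathbf a$ forces $\lfloor xk\rfloor+1$.*

**Proof.** By Lemma 3 we may assume $x<4$, and the case $x=3$ is immediate. So let $x=3+\delta$ with $0<\delta<1$, put $\theta=1-\delta$, and assume $\mathbf a=\lceil x\mathbf m\rceil$.

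Let $\varepsilon\in\{0,1\}$ be such that $3\mathbf m$ forces $3k+\varepsilon$. We may assume that Opponent keeps $D'(\mathrm{root})\le xk$. It suffices to reach $D'(\mathrm{root})>xk$ or $D'(\mathrm{root})\ge xk+\varepsilon$.

Builder labels the root $\rho$ with $\mathbf a-\mathbf m=\lceil(2+\delta)\mathbf m\rceil$. Then $r'(\rho)\le(2+\delta)k$. Fix a denominator $q$ of $x$, and let $Y$ be the set of multiples of $1/q$ in $[\delta,1)$. For each $y\in Y$, Builder takes two free children $c$ of $\rho$. These satisfy
$$\mathbf r(c)=\lceil(1+\delta)\mathbf m\rceil,\qquad r'(c)\le(1+\delta)k.$$
Under each $c$ it adds one child $w$, labeled $\lceil y\mathbf m\rceil$. So far, nothing is added to $\mathbf D(\rho)$. Define the *deficit* of $c$ to be $E(c)=yk-r'(w)$, and let $E$ be the largest deficit.

We first produce a child $c_1$ of $\rho$ such that, for some multiple $\xi\in[0,1]$ of $1/q$ and some $\gamma$,
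$$(\mathbf D(c_1)-\mathbf r(\rho))^+\le\xi\mathbf m,\qquad D'(c_1)\ge(2+\delta+\xi)k+\gamma.\tag{3}$$

*Case 1:* $E\le0$. Attach a copy of $3\mathbf m$ under $\rho$. Then (3) holds with $\xi=\theta$ and $\gamma=\varepsilon$.

*Case 2:* $E>0$. Let $c_1$ have deficit $E$, parameter $y$, and child $w$. Let $J=\lceil2+\delta+2y\rceil\ge3$ and $\xi=J-2y-2-\delta$. Attach copies of $\mathbf m$, $\mathbf m$, and $(J-2)\mathbf m$ under $w$. Since $y\mathbf m\le\mathbf r(w)\le\mathbf m$,
$$\mathbf D(w)\le\max(2\mathbf m,\ J\mathbf m-2\mathbf r(w))\le(2+\delta+\xi)\mathbf m,\qquad D'(w)\ge Jk-2r'(w).$$
Thus (3) holds with $\gamma=2E$.

In either case, put $\eta=1-\xi$ and write $2+\delta+\eta=1+y_2+j\theta$ with $y_2\in Y$ and $j\in N$. This is possible because $Y$ contains one multiple of $1/q$ from each residue class modulo $\theta$.

Choose a free child $c_2\ne c_1$ with parameter $y_2$, and attach $j$ copies of $2\mathbf m$ under it. Each copy contributes at most $2\mathbf m-\mathbf r(c_2)\le\theta\mathbf m$ to Builder's sum at $c_2$. Hence
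$$\mathbf D(c_2)\le\lceil(2+\delta+\eta)\mathbf m\rceil\le\mathbf r(\rho)+\lceil\eta\mathbf m\rceil.$$
By (2), we also have $D'(c_2)\ge(2+\delta+\eta)k-E$.

The contributions of $c_1$ and $c_2$ to Builder's sum at $\rho$ total at most $\lfloor\xi\mathbf m\rfloor+\lceil\eta\mathbf m\rceil=\mathbf m$. So $\mathbf D(\rho)\le\mathbf a$. On the other side, (2) gives
$$D'(\rho)\ge D'(c_1)+D'(c_2)-r'(\rho)\ge xk+\gamma-E.$$
This is at least $xk+\varepsilon$ in Case 1, and it exceeds $xk$ in Case 2. ∎

**Proof of Theorem 2.** Let $s_1,\dots,s_t$ generate $S$. Put $\mathbf m=(ps_1,\dots,ps_t)$ and $\mathbf n=x\mathbf m$. Fix $s\in N^+-S$ and let $k=ps$, so that $k\notin\langle\mathbf m\rangle$.

Since $\mathbf m$ forces $k$, Lemma 4(a) shows that $3\mathbf m$ forces $3k+1$. Let $i=\lfloor(x-3)/2\rfloor$. By Lemma 5, $(x-2i)\mathbf m$ forces $(x-2i)k+1$. After $i$ more applications of Lemma 4(a), $\mathbf n$ forces
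$$xk+i+1=qs+\lfloor(x-1)/2\rfloor.$$
Apply Lemma 2 with $\mathcal P=\{(ps,qs)\mid s\in S\}$ and $\mathcal Q=\{(ps,\,qs+\lfloor(x-1)/2\rfloor)\mid s\in N^+-S\}$. ∎

**Corollary 2** *Let $p/q\le\frac13$ and $s,s_1,\dots,s_t\in N^+$. Then $\bigcap_j\mathbf{Team}^{ps_j}_{qs_j}\mathbf{Fin}\subseteq\mathbf{Team}^{ps}_{qs}\mathbf{Fin}$ if and only if $s$ lies in the semigroup generated by $s_1,\dots,s_t$.*

For $p=1$, Theorem 2 is sharp in two senses. It fails for $q=2$, by the parity law of [JSV95]. Also, the term $\lfloor(q-1)/2\rfloor$ cannot be increased. Indeed, if $2k+1\in S$, then Theorem 1 with $\ell=2$ gives $T_{\mathcal C}(k)\le qk+\lfloor(q-1)/2\rfloor$.

The second main result prescribes every value of $T_{\mathcal C}$ at once.

**Theorem 3** *Let $B\ge2$ be an integer and let $x\ge B^2+B+3$ be real. If $g:N^+\to N$ is subadditive and $xm\le g(m)\le xm+B$ for all $m$, then $g$ is a size function.*

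The idea is to apply the linearity test $B$ times. An opponent that fails it each time needs $B$ extra machines. An opponent that passes it once is acting as a union of smaller teams, and subadditivity says that such a union saves nothing.

**Proof.** We apply Lemma 2 with $\mathcal P=\mathcal Q=\{(m,g(m))\mid m\in N^+\}$. Fix $k$. Let $X=\lfloor x\rfloor$ and $y=\lfloor xk\rfloor/k$, so that $X\le y\le x$. Put $\mathbf m=(1,2,\dots,3k)$ and
$$n_j=\begin{cases}g(j)&1\le j\le k,\\ \lceil yj\rceil&k<j\le3k.\end{cases}$$
Since $g(j)\le jg(1)\le j(X+B)$, we have $y\mathbf m\le\mathbf n\le(X+B)\mathbf m$.

Condition (ii) of Lemma 2 is clear for $m\le k$. Every $m>k$ can be written as $j+2ki$ with $k<j\le3k$ and $i\in N$. As $n_{2k}=2yk$, we get $n_j+i\,n_{2k}=\lceil ym\rceil\le g(m)$. So (ii) holds for all $m$.

It remains to show that $\mathbf n$ forces $g(k)$. If $\lambda\cdot\mathbf m=k$, then $\lambda$ vanishes beyond coordinate $k$, and subadditivity gives $\lambda\cdot\mathbf n\ge g(k)$. Put $c_i=(B-i)(B+1)$. We claim that, for $0\le i\le B$,
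$$\mathbf n-c_i\mathbf m\quad\text{forces}\quad\min(yk+i,\ g(k))-c_ik.$$

For $i=0$ this follows from Lemma 5, because $y-c_0\ge X-B(B+1)\ge3$. To pass from $i$ to $i+1$, apply Lemma 4(b) with $\mathbf a=\mathbf n-c_i\mathbf m$, $L=B$, and $K=g(k)-c_{i+1}k$, and with $X-c_{i+1}$ in the role of $X$.

Finally, $c_B=0$ and $g(k)\le\lfloor xk\rfloor+B=yk+B$. So the case $i=B$ is the required assertion. ∎

**Corollary 3** *For every $A\subseteq N^+$ there is a class $\mathcal C$ such that $\mathcal C\in\mathbf{Team}^m_{9m+1}\mathbf{Fin}$ if and only if $m\in A$.*

**Proof.** Let $g(m)=9m+1$ for $m\in A$, and $g(m)=9m+2$ otherwise. This function is subadditive. Apply Theorem 3 with $B=2$ and $x=9$. ∎

Together, the simulation and the diagonalization give the promised characterization.

**Theorem 4** *For a function $g:N^+\to\mathbb Z$, the following are equivalent.*

*(a) For some integer $c$, $m\mapsto g(m)+cm$ is a size function.*

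*(b) For all sufficiently large integers $c$, $m\mapsto g(m)+cm$ is a size function.*

*(c) The function $g$ is subadditive, and $g(m)-\gamma m$ is bounded for some real $\gamma$.*

**Proof.** Clearly (b) implies (a). Size functions are subadditive, so (a) implies (c) by Corollary 1.

Assume (c). Then $g(m)\ge g(jm)/j$ for all $j$, and letting $j\to\infty$ gives $g(m)\ge\gamma m$. Choose an integer $B\ge2$ with $g(m)\le\gamma m+B$ for all $m$. Theorem 3 applies to $g(m)+cm$ whenever $\gamma+c\ge B^2+B+3$. ∎

## 4 Conclusions

At success ratio $\frac12$, redundancy is governed by parity. At every rational ratio $\frac13$ or below, it is governed only by the fact that teams can be placed side by side. Across all ratios, the size functions are determined up to a linear term by subadditivity and bounded deviation from linearity.

Two questions are left open here. The first is how far above $\frac13$ every semigroup can still be realized. The second is how large $x$ must be in Theorem 3. Some linear lower bound in $B$ is necessary. For an integer $x$, the function equal to $xm$ on multiples of $3$ and to $xm+B$ elsewhere is subadditive, and by Theorem 1 it is a size function only if $x\ge2B+1$. Our sufficient condition is quadratic in $B$, and we do not know whether a linear one suffices.

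## References

[AAFS01] A. Ambainis, K. Apsītis, R. Freivalds, and C. H. Smith. Hierarchies of probabilistic and team FIN-learning. *Theoretical Computer Science*, 261:91–117, 2001.

[Amb01] A. Ambainis. Probabilistic inductive inference: a survey. *Theoretical Computer Science*, 264:155–167, 2001. arXiv:cs/9902026.

[Amb08] A. Ambainis. Probabilistic and team PFIN-type learning: general properties. *Journal of Computer and System Sciences*, 74:457–489, 2008. arXiv:cs/0504001.

[DK93] R. Daley and B. Kalyanasundaram. Use of reduction arguments in determining Popperian FIN-type learning capabilities. In *Algorithmic Learning Theory*, Lecture Notes in Artificial Intelligence 744. Springer, 1993.

[DK97] R. Daley and B. Kalyanasundaram. FINite learning capabilities and their limits. In *Proceedings of the Tenth Annual Conference on Computational Learning Theory*, 1997.

[DKV95] R. Daley, B. Kalyanasundaram, and M. Velauthapillai. Breaking the probability 1/2 barrier in FIN-type learning. *Journal of Computer and System Sciences*, 50:574–599, 1995.

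[DPVW91] R. Daley, L. Pitt, M. Velauthapillai, and T. Will. Relations between probabilistic and team one-shot learners. In *Proceedings of the Fourth Annual Workshop on Computational Learning Theory*, pages 228–239, 1991.

[Fre79] R. Freivalds. Finite identification of general recursive functions by probabilistic strategies. In *Fundamentals of Computation Theory*, pages 138–145. Akademie-Verlag, 1979.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[JSV95] S. Jain, A. Sharma, and M. Velauthapillai. Finite identification of functions by teams with success ratio 1/2 and above. *Information and Computation*, 121:201–213, 1995.

[Kum94] M. Kummer. The strength of noninclusions for teams of finite learners. In *Proceedings of the Seventh Annual Conference on Computational Learning Theory*, 1994.

[Pit89] L. Pitt. Probabilistic inductive inference. *Journal of the ACM*, 36:383–433, 1989.

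[PS88] L. Pitt and C. Smith. Probability and plurality for aggregations of learning machines. *Information and Computation*, 77:77–92, 1988.

[Rog67] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[Smi82] C. Smith. The power of pluralism for automatic program synthesis. *Journal of the ACM*, 29:1144–1165, 1982.
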